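\documentclass[12pt]{article}

\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\e}{\varepsilon}
\newcommand{\tP}{\mathsf{P}}
\newcommand{\tQ}{\mathsf{Q}}
\newcommand{\tU}{\mathsf{U}}
\newcommand{\tW}{\mathsf{W}}
\newcommand{\tS}{\mathsf{S}}
\newcommand{\tD}{\mathsf{D}}
\DeclareMathOperator*{\argmax}{argmax}

\title{When Robust Sequential Implementation Is Bayes--Nash Implementation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Ball, Fudenberg, and Morris (2026) show that sequential implementation by a multi-stage mechanism can be robust to small information perturbations only if the social choice correspondence is Bayesian monotone. We strengthen this necessary condition to Bayes--Nash implementability itself. We consider finite environments with at least two players, deterministic mechanisms, and pure equilibria. Suppose that no decision is optimal for all players conditional on a product event, or that there are at least three players with strict private values. Then some finite mechanism with perfect recall robustly sequentially implements a correspondence if and only if the correspondence is Bayes--Nash implementable. In every environment, Bayesian monotonicity remains necessary when actions are unobserved, and robust sequential implementability implies Bayes--Nash implementability once the designer has an arbitrarily small prize. An example shows that the equivalence fails if the environment is unrestricted.
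\end{abstract}

\newpage

\section{Introduction}

A designer who relies on sequential equilibrium can fully implement social choice correspondences that no mechanism implements in Bayes--Nash equilibrium (BNE). How much of this gain remains if the designer is slightly unsure what the players know? \citet{BFM2026}, henceforth BFM, prove that every finite multi-stage mechanism with observed actions that sequentially implements a correspondence violating Bayesian monotonicity is \emph{fragile}. That is, under arbitrarily small information perturbations it has sequential equilibria that select an inadmissible decision with non-vanishing probability. With three or more players and an economic environment, a theorem of \citet{Jackson1991} then implies that none of the gain is robust. Elsewhere the question has been open, because Bayesian monotonicity and incentive compatibility need not suffice for BNE implementation. The open cases include two-player problems such as bilateral contracting.

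We work in BFM's setting, with finitely many payoff types and decisions, a full-support prior, deterministic mechanisms, and pure equilibria. Our main result, Theorem~\ref{thm:fragile}, reaches their conclusion under weaker hypotheses in two respects. First, the mechanism may be any finite extensive form with perfect recall. Second, the violation of Bayesian monotonicity can be replaced by the failure of BNE implementability, provided that the environment satisfies one of two conditions. One condition is \emph{no consensus}: no decision is optimal for all players conditional on a product set of payoff-type profiles. It allows two players, and it holds in every economic environment. The other is that there are at least three players, who have strict private values. Under either condition, the hypothesis cannot be weakened further: robust sequential implementability is equivalent to BNE implementability (Theorem~\ref{thm:equiv}).

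The argument has two parts. Call a strategy \emph{sustainable} if some type plays it in some sequential equilibrium under some information structure, however far from the baseline. We first show that the outcomes that arise under arbitrarily small perturbations are exactly those of the baseline BNE in sustainable strategies (Proposition~\ref{prop:limit}). We then convert a robust extensive mechanism into a static one. Each player either submits a sustainable strategy, or submits an arbitrary strategy together with an objection. An objection gives every other player the means to dictate the decision. Hence an objection is sent in equilibrium only if the others are content whenever it is sent. In that case the objector's off-path threats are not needed to deter anyone, and we can replace them with sustainable ones.

Some restriction on the environment is needed. Proposition~\ref{prop:counter} gives a social choice function that a two-stage mechanism robustly sequentially implements and that no static mechanism, finite or infinite, BNE implements. So sequential equilibrium can have additional implementation power that is robust. This power is slight, however. In every environment, it can be matched in BNE by a designer who has an arbitrarily small prize, which is never awarded in equilibrium (Corollary~\ref{cor:prize}).

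Section~\ref{sec:lit} reviews earlier work, and Section~\ref{sec:example} gives an example that lies outside BFM's theorem. Sections~\ref{sec:setting} and~\ref{sec:pert} set up the model. Section~\ref{sec:main} states the main results, Section~\ref{sec:consensus} gives the counterexample, and Section~\ref{sec:discussion} lists open questions. Proofs are in Appendix~\ref{sec:proofs}.

\subsection{Related literature}\label{sec:lit}

Under complete information, \citet{MooreRepullo1988} show that subgame perfection allows the designer to dispense with the monotonicity condition of \citet{Maskin1999}. \citet{KunimotoTercieux2009} and \citet{AghionEtAl2012} show that monotonicity is needed again if implementation must withstand small information perturbations. \citet{ChungEly2003} had obtained a result of this kind for undominated Nash equilibrium. These papers follow the approach to refinements of \citet{FKL1988}. \citet{TakahashiTercieux2020} study which equilibrium outcomes of sequential games are robust under almost common certainty of payoffs, and \citet{EcheniqueNunez2026} show that a particular bargaining mechanism withstands a restricted class of perturbations.

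Under incomplete information, \citet{Brusco1995}, \citet{BerginSen1998}, and \citet{Baliga1999} establish the additional power of extensive mechanisms, and BFM is the closest paper to ours. From BFM and \citet{AghionEtAl2012} we take the idea of mixing a bad equilibrium with a rare event in which a sequential equilibrium is played, and of attributing deviations to types who know that this event has occurred. In BFM, the rare event carries a baseline equilibrium and the bad equilibrium is a deception of it. Our construction allows an equilibrium of any information structure in the rare event, unobserved actions, and types whose strategies are not borrowed from any equilibrium. Proposition~\ref{prop:limit} resembles the characterization of sequential communication equilibria by codominated actions in \citet{Myerson1986}, though here there is no mediator during play.

Our static mechanism descends from the canonical mechanisms of \citet{Maskin1999}, \citet{MooreRepullo1990}, and \citet{Jackson1991}. It replaces the integer game by a finite table, whose existence follows from the probabilistic argument that \citet{Erdos1963} used for tournaments. \citet{DuttaSen1994a} study BNE implementation with two players, and \citet{DuttaSen1994b} show that finite environments can require infinite mechanisms. Our proofs do not use any characterization of BNE implementability.

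\section{Motivating example}\label{sec:example}

There are two players. Player 1 has no private information. Player 2's payoff type is $\tP$ or $\tQ$, with equal probability. There are five decisions, and the utilities are as follows.
\[
\begin{array}{l|rrrrr}
 & p & q & a & c & d\\ \hline
\text{player 1} & 0 & 0 & 1 & -1 & 4\\
\text{player 2, type }\tP & 0 & 0 & 1 & -2 & -1\\
\text{player 2, type }\tQ & -1 & 0 & 1 & 0 & -1
\end{array}
\]
The designer wants $f(\tP)=p$ and $f(\tQ)=q$.

This function is Bayesian monotone (Definition~\ref{def:BM} below), so BFM's theorem does not apply. If type $\tQ$ claims to be $\tP$, she can be rewarded with $q$ for exposing the deception. If both types claim to be $\tQ$, player 1 can be rewarded with the function $(\tP,\tQ)\mapsto(c,a)$, which does not tempt him when reports are truthful.

Nevertheless, $f$ is not BNE implementable. Suppose that an equilibrium $(m_1;m_\tP,m_\tQ)$ of an implementing mechanism induces $f$. No message of player 1 yields $d$ against $m_\tQ$, since it would give him at least $3/2$. The profile $(m_1;m_\tQ,m_\tQ)$ is not an equilibrium, although both types of player 2 are best responding. So some message $m_1'$ yields $a$ against $m_\tQ$. But then $(m_1';m_\tQ,m_\tQ)$ is an equilibrium that always yields $a$.

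\subsection{Equilibria}

Consider the following variant of the challenge mechanism of \citet{MooreRepullo1988}. In the first stage the players move simultaneously:
\[
\begin{array}{l|cc}
 & \text{report }\tP & \text{report }\tQ\\ \hline
\text{accept} & p & q\\
\text{bet} & c & a\\
\text{challenge} & p & \text{player 2 then picks $c$ or $d$}
\end{array}
\]
In the second stage, type $\tP$ picks $d$ and type $\tQ$ picks $c$. Hence type $\tQ$ strictly prefers to report $\tQ$, whatever player 1 does. If type $\tP$ also reported $\tQ$, player 1 would challenge, and type $\tP$ would regret her report. So reports are truthful in every pure sequential equilibrium. Player 1 then loses by challenging, and he cannot bet, because type $\tP$ would respond by reporting $\tQ$. Accepting is a best response to truthful reports, and conversely. Thus the mechanism sequentially implements $f$.

\subsection{Perturbations}

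Now suppose that the players observe only signals, drawn with the payoff type as follows.
\[
\begin{array}{l|cccc}
\text{probability} & (1-\e)/2 & (1-\e)/2 & \e/2 & \e/2\\ \hline
\text{payoff type} & \tP & \tQ & \tP & \tQ\\
\text{player 1's signal} & t_1^* & t_1^* & t_1' & t_1'\\
\text{player 2's signal} & t_2^*(\tP) & t_2^*(\tQ) & t_2' & t_2^*(\tP)
\end{array}
\]
Let $t_1^*$ bet and let $t_1'$ accept. Let $t_2^*(\tP)$ and $t_2^*(\tQ)$ report $\tQ$ and pick $c$ if challenged, and let $t_2'$ report $\tP$ and pick $d$. If $t_1'$ trembles far more often than $t_1^*$, then a challenge convinces $t_2^*(\tP)$ that her payoff type is $\tQ$, so picking $c$ is optimal. Type $t_1^*$ gets $1$ from betting, $0$ from accepting, and $-1$ from challenging. The last two columns of the table reproduce the equilibrium found above. So this profile is a sequential equilibrium, and it yields $a$ with probability $1-\e$.

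The decision $a$ is outside the range of $f$, so this outcome does not come from any deception of the good equilibrium. The players have different favorite decisions, and Theorem~\ref{thm:fragile} will imply that every finite mechanism that sequentially implements $f$ is fragile.

\section{Implementation setting}\label{sec:setting}

\paragraph{Environment}
There are $n\ge2$ players. An environment consists of a finite set $\Theta=\prod_i\Theta_i$ of payoff-type profiles, a full-support prior $\pi\in\Delta(\Theta)$, a finite set $A$ of decisions, and utility functions $u_i\colon A\times\Theta\to\mathbf R$.

\paragraph{Social choices}
A \emph{social choice function} (SCF) is a map $f\colon\Theta\to A$. A \emph{social choice correspondence} (SCC) $F$ assigns a nonempty set $F(\theta)\subseteq A$ to each $\theta$. The SCF $f$ is a \emph{selection} from $F$ if $f(\theta)\in F(\theta)$ for all $\theta$. Write $f\succsim_{\theta_i}f'$ if
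\[
\sum_{\theta_{-i}}\pi(\theta)\bigl[u_i(f(\theta),\theta)-u_i(f'(\theta),\theta)\bigr]\ge0,
\]
and write $f\succ_{\theta_i}f'$ if the inequality is strict.

\paragraph{BNE implementation}
A \emph{static mechanism} $(M,g)$ has a possibly infinite set $M=\prod_iM_i$ of message profiles and an outcome function $g\colon M\to A$. A \emph{BNE} is a profile of maps $\sigma_i\colon\Theta_i\to M_i$ such that $g\circ\sigma\succsim_{\theta_i}g\circ(m_i,\sigma_{-i})$ for all $i$, $\theta_i$, and $m_i$. It \emph{induces} the SCF $g\circ\sigma$. The mechanism \emph{BNE implements} $F$ if the SCFs induced by its BNE are exactly the selections from $F$.

A \emph{deception} is a profile $\alpha$ of maps $\alpha_i\colon\Theta_i\to\Theta_i$. The following condition is necessary for BNE implementability \citep{Jackson1991}.

\begin{defn}[Bayesian monotonicity]\label{def:BM}
An SCC $F$ is \emph{Bayesian monotone} if, whenever $f$ is a selection from $F$ and $f\circ\alpha$ is not, there are a player $i$, a payoff type $\bar\theta_i$, and an SCF $f'$ such that $f'\circ\alpha\succ_{\bar\theta_i}f\circ\alpha$, while every payoff type of player $i$ weakly prefers $f$ to the SCF $\theta\mapsto f'(\alpha_i(\bar\theta_i),\theta_{-i})$.
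\end{defn}

\paragraph{Sequential implementation}
An \emph{extensive mechanism} $\Gamma$ is a finite extensive form with perfect recall and without chance moves, in which each terminal node $z$ is labeled by a decision $g(z)$. BFM's finite multi-stage mechanisms with observed actions are the special case in which each nonterminal public history is an information set of each player. Let $S_i$ be player $i$'s set of pure strategies in $\Gamma$, and let $g(s)$ be the decision reached under $s\in S=\prod_iS_i$. A BNE of $\Gamma$ is a BNE of $(S,g)$.

In the baseline game, nature draws $\theta$ from $\pi$, each player $i$ learns $\theta_i$, and then $\Gamma$ is played. We identify a sequential equilibrium \citep{KrepsWilson1982} with its strategy profile. The mechanism $\Gamma$ \emph{sequentially implements} $F$ if the SCFs induced by the pure sequential equilibria of the baseline game are exactly the selections from $F$.

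\section{Information perturbations}\label{sec:pert}

An \emph{information structure} $(T,\rho)$ consists of a finite set $T=\prod_iT_i$ of type profiles and a distribution $\rho\in\Delta(\Theta\times T)$ that has marginal $\pi$ on $\Theta$ and gives every type positive probability. Under $(T,\rho)$, nature draws $(\theta,t)$ from the support of $\rho$, and player $i$ learns only $t_i$ before $\Gamma$ is played. The utility functions are unchanged.

As in BFM, a \emph{perturbation} $(T,t^*,\rho)$ is an information structure together with injections $t_i^*\colon\Theta_i\to T_i$, whose values are the \emph{distinguished} types. Its \emph{size} is the total variation distance $\sup_E|\rho(E)-(\pi\otimes t^*)(E)|$, where $\pi\otimes t^*$ is the distribution of $(\theta,t^*(\theta))$ under $\pi$. A pure strategy profile $\sigma$ under a perturbation \emph{induces} the SCF $\theta\mapsto g(\sigma(t^*(\theta)))$. The decision actually taken differs from this SCF with probability at most the size of the perturbation.

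\begin{defn}[Fragility and robustness]\label{def:robust}
Suppose that $\Gamma$ sequentially implements $F$.
\begin{enumerate}
\item The implementation is \emph{fragile} if there are an SCF $f$ that is not a selection from $F$ and perturbations $(T,t^*,\pi^\e)_{\e\in(0,1)}$, whose sizes vanish as $\e\to0$, such that under each of them some pure sequential equilibrium induces $f$.
\item The implementation is \emph{robust} if there is $\eta>0$ such that, under every perturbation of size less than $\eta$, every pure sequential equilibrium induces a selection from $F$.
\end{enumerate}
An SCC is \emph{robustly sequentially implementable} if some extensive mechanism robustly sequentially implements it.
\end{defn}

Fragility implies the conclusion of BFM's Theorem~1. We will see that every implementation is either fragile or robust.

\begin{rem}[Survival of good equilibria]
Robustness excludes bad equilibria under small perturbations. It does not require the good equilibria to survive them. This makes our necessity results stronger, and our sufficiency results should be read in the same sense.
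\end{rem}

\section{Necessity of BNE implementability}\label{sec:main}

\begin{defn}[Consensus]\label{def:consensus}
A \emph{consensus} is a decision $a$ and a nonempty product set $E=\prod_iE_i\subseteq\Theta$ such that, for every player $i$ and every $\theta_i\in E_i$,
\[
a\in\argmax_{b\in A}\sum_{\theta_{-i}\in E_{-i}}\pi(\theta)u_i(b,\theta).
\]
\end{defn}

We consider two conditions on the environment.
\begin{description}
\item[(NC)] There is no consensus.
\item[(SP)] There are at least three players, each $u_i$ depends on $\theta$ only through $\theta_i$, and no payoff type is indifferent between two distinct decisions.
\end{description}
Condition (NC) holds if, for each decision, some player prefers some other decision at every $\theta$. For example, it holds in a quasilinear problem with two parties in which each allocation can be paired with at least two different payments between them. With private values, (NC) says that the players never share a favorite decision. Condition (SP) allows shared favorites, and it is generic among private-values environments with $n\geq3$.

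\begin{thm}[Necessity of BNE implementability]\label{thm:fragile}
Let $\Gamma$ be an extensive mechanism that sequentially implements $F$. The implementation is fragile if either of the following holds:
\begin{enumerate}[label=(\alph*)]
\item $F$ is not Bayesian monotone;
\item $F$ is not BNE implementable, and the environment satisfies (NC) or (SP).
\end{enumerate}
\end{thm}

Part (a) extends BFM's Theorem~1 from observed actions to all finite extensive forms with perfect recall. Part (b) covers correspondences that are Bayesian monotone, such as the one in Section~\ref{sec:example}.

\begin{rem}[Economic environments]
BFM's Corollary~1 obtains the conclusion of part (b) for observed actions when $n\ge3$ and the environment is economic. An environment is economic if, for each SCF $f$ and profile $\theta$, there are two players $i$ each of whom has a decision $b$ with the following property: for every $E\ni\theta$, type $\theta_i$ strictly gains when $f$ is changed to $b$ on $E$. Taking $f$ constant shows that economic environments satisfy (NC).
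\end{rem}

The proof begins by describing everything that small perturbations can produce in a given mechanism. The \emph{support} of a behavioral strategy is the set of pure strategies that choose, at each information set, a move to which it gives positive probability.

\begin{defn}[Sustainable strategy]
A strategy $s_i\in S_i$ is \emph{sustainable} if it is in the support of some type's strategy in some sequential equilibrium of $\Gamma$, pure or not, under some information structure. Let $R_i$ be the set of player $i$'s sustainable strategies.
\end{defn}

\begin{prop}[Outcomes under small perturbations]\label{prop:limit}
For every environment, extensive mechanism $\Gamma$, and SCF $f$, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item Some BNE $\sigma$ of $\Gamma$ with $\sigma_i(\Theta_i)\subseteq R_i$ for all $i$ induces $f$.
\item There are perturbations $(T,t^*,\pi^\e)_{\e\in(0,1)}$, of size at most $\e$, under each of which some pure sequential equilibrium induces $f$.
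\item There are perturbations of arbitrarily small size under which some pure sequential equilibrium induces $f$.
\end{enumerate}
\end{prop}

Call a BNE as in (i) \emph{sustainable}. There are finitely many SCFs, so Proposition~\ref{prop:limit} gives a dichotomy. If $\Gamma$ sequentially implements $F$, then the implementation is robust if every sustainable BNE induces a selection from $F$, and it is fragile otherwise.

Part (a) of Theorem~\ref{thm:fragile} follows quickly, because a deception of a sequential equilibrium uses only sustainable strategies. For part (b), we must build a static mechanism that BNE implements $F$. The normal form of $\Gamma$ may fail, since its unsustainable equilibria may be bad. Deleting the unsustainable strategies may also fail, since they may be the deviations that upset other bad profiles. So we keep every strategy, but a player who submits an unsustainable one must mark it as an objection. When two or more players object, the decision is read from a table in which each objector could have obtained anything. Under (NC), this rules out equilibria in which two different players ever object. If only one player objects, the others already get their conditional favorites whenever he does, so no change in his off-path behavior can tempt them. A fixed-point argument then supplies sustainable strategies with the same outcome.

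The static mechanism is finite, and the same construction gives a converse.

\begin{thm}[Equivalence]\label{thm:equiv}
Suppose that the environment satisfies (NC) or (SP). For every SCC $F$, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $F$ is robustly sequentially implementable.
\item $F$ is BNE implementable.
\item $F$ is BNE implementable by a finite static mechanism.
\end{enumerate}
\end{thm}

An environment without (NC) acquires it after a very small change. Given $\kappa>0$, the \emph{environment with a prize $\kappa$} has decisions $(a,j)\in A\times\{0,1,2\}$ and utilities $u_i(a,\theta)+\kappa\mathbf 1\{j=i\}$. We identify $a$ with $(a,0)$. At any decision $(a,j)$, some player $i\in\{1,2\}$ does not hold the prize and prefers $(a,i)$ at every $\theta$. So (NC) holds. A mechanism that robustly sequentially implements $F$ still does so when unused decisions are added, and Theorem~\ref{thm:equiv} yields the following.

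\begin{cor}[A small prize suffices]\label{cor:prize}
In any environment, let $F$ be robustly sequentially implementable. For every $\kappa>0$, a finite static mechanism BNE implements $F$ in the environment with a prize $\kappa$. In particular, the prize is not awarded in any BNE.
\end{cor}

\section{Environments with consensus}\label{sec:consensus}

Without a condition on the environment, Theorem~\ref{thm:fragile}(b) and Theorem~\ref{thm:equiv} are false.

\begin{prop}[Consensus counterexample]\label{prop:counter}
There is a two-player environment, with independent payoff types and interdependent values, and an SCF $f$ such that a two-stage mechanism with observed actions robustly sequentially implements $f$, but no static mechanism, finite or infinite, BNE implements $f$.
\end{prop}

In the example, player 1 can contest a proposal of player 2 and then try to guess a number that she has chosen. The guess upsets a bad profile, because in a pure profile he can guess correctly. But contesting with a plan to guess is unsustainable. Under every information structure, a type who is willing to follow this plan must be certain of a payoff type for which guessing is not sequentially optimal. A static mechanism must contain a message with the effect of a correct guess, and that message creates a bad equilibrium. The message needed to upset this equilibrium creates another one, which cannot be upset.

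\section{Discussion}\label{sec:discussion}

Under (NC) or (SP), robustness removes all of the advantage of finite extensive mechanisms over static ones. In other environments some advantage can remain, but an arbitrarily small prize eliminates it.

We do not characterize robust sequential implementability in the remaining environments. In particular, we do not know whether the equivalence holds for two players with strict private values who sometimes share a favorite decision. Our proofs also use the finiteness of $\Gamma$, so they do not extend BFM's remark on mechanisms with countably many moves. Finally, our perturbations, like BFM's, allow signals that are correlated given $\theta$ and players who are unsure of their own payoff types. BFM's counterexamples show that Theorem~\ref{thm:fragile}(a) fails if either feature is excluded.

\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:limit}}

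We use two lemmas, proved in Sections~\ref{sec:universal} and~\ref{sec:splice}. The first collects all sustainable strategies in a single pure equilibrium.

\begin{lem}[Universal equilibrium]\label{lem:universal}
There are an information structure $(\Omega,\rho)$ and a pure sequential equilibrium $\tau$ under it such that $\tau_i(\Omega_i)=R_i$ for every $i$.
\end{lem}

For the second, let $(Y,\nu)$ be an information structure and let $s=(s_i\colon Y_i\to S_i)_i$ be a pure strategy profile under it. An information set $h$ of player $i$ is \emph{on path for} $y_i$ if $s(y_i,y_{-i})$ reaches $h$ for some $y_{-i}$ with $\nu(y_i,y_{-i})>0$.

\begin{lem}[Splicing]\label{lem:splice}
Suppose that each type in each $Y_i$ is designated either \emph{anchored} or \emph{free}, and that $s_i(y_i)\in R_i$ for every anchored $y_i$. Suppose also that
\begin{equation}\label{eq:deter}
\sum_{\theta,y_{-i}}\nu(\theta,y)\Bigl[u_i\bigl(g(s_i',s_{-i}'(y_{-i})),\theta\bigr)-u_i\bigl(g(s(y)),\theta\bigr)\Bigr]\le0
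\end{equation}
for all $i$, all $y_i\in Y_i$, all $s_i'\in S_i$, and all pure profiles $s'_{-i}$ that agree with $s_{-i}$ at the anchored types. Let $T_i=Y_i\sqcup\Omega_i$. Then there is $\tilde\rho\in\Delta(\Theta\times T)$ such that, for every $\e\in(0,1)$, the pair $(T,(1-\e)\nu+\e\tilde\rho)$ is an information structure and has a sequential equilibrium $\beta$ in which each $y_i\in Y_i$ makes the move prescribed by $s_i(y_i)$ at every information set that is on path for $y_i$. If there are no free types, $\beta$ can be chosen pure.
\end{lem}

\paragraph{(i) implies (ii)}
Apply Lemma~\ref{lem:splice} with $Y_i=\Theta_i$, with $\nu$ the distribution of $(\theta,\theta)$ under $\pi$, and with $s=\sigma$. Let every type be anchored, so that \eqref{eq:deter} is the BNE condition. Let $t_i^*$ be the inclusion of $\Theta_i$ in $T_i$. Then $\nu=\pi\otimes t^*$, so $\pi^\e=(1-\e)\nu+\e\tilde\rho$ gives a perturbation of size at most $\e$. The pure equilibrium from the lemma generates the path of $\sigma(\theta)$ at $t^*(\theta)$, so it induces $f$.

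\paragraph{(iii) implies (i)}
Let $L>0$ bound all $|u_i|$. In the baseline game there are finitely many pure profiles and deviations. So there is $\delta>0$ such that, at every pure profile that is not a BNE, some payoff type $\theta_i$ has a deviation that raises player $i$'s ex ante payoff by at least $\delta$. Take a perturbation of size less than $\delta/(4L)$ with a pure sequential equilibrium $\beta$ inducing $f$, and let $\sigma_i=\beta_i\circ t_i^*$. The ex ante gain from a deviation by $t_i^*(\theta_i)$ is the expectation of a function on $\Theta\times T$ bounded in absolute value by $2L$. It therefore differs by less than $\delta$ from the gain of $\theta_i$ from the same deviation against $\sigma_{-i}$ in the baseline game. Hence $\sigma$ is a BNE. Its strategies are sustainable by definition.

Since (ii) clearly implies (iii), the proof is complete. \qed

\subsection{Proof of Theorem~\ref{thm:fragile}}\label{sec:mainproof}

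\paragraph{Part (a)}
Let the selection $f$ and the deception $\alpha$ violate Definition~\ref{def:BM}, and let the pure sequential equilibrium $\sigma$ induce $f$. We repeat the argument of \citet{Jackson1991} that $\sigma\circ\alpha$ is a BNE. Fix $i$ and $s_i\in S_i$, and let $f'(\theta)=g(s_i,\sigma_{-i}(\theta_{-i}))$. This SCF does not depend on $\theta_i$, and every payoff type of player $i$ weakly prefers $f$ to it. By the choice of $f$ and $\alpha$, we get $f\circ\alpha\succsim_{\bar\theta_i}f'\circ\alpha$ for every $\bar\theta_i$. So $\sigma\circ\alpha$ is a BNE. It is sustainable, and it induces $f\circ\alpha$, which is not a selection from $F$. By Proposition~\ref{prop:limit}, the implementation is fragile.

\paragraph{Part (b)}
The next lemma, proved in Section~\ref{sec:objection}, provides the static mechanism. We state it for an arbitrary $(M,g)$ so that we can use it again for Theorem~\ref{thm:equiv}.

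\begin{lem}[Objection mechanism]\label{lem:objection}
Assume (NC) or (SP). Let $(M,g)$ be a static mechanism, and let $C_i\subseteq M_i$ be finite and nonempty for each $i$. There are a finite static mechanism $(X,G)$ with $C_i\subseteq X_i$, and maps $\iota_i\colon X_i\to M_i$ equal to the identity on $C_i$, with the following properties.
\begin{enumerate}
\item Every BNE of $(M,g)$ that uses only messages in the sets $C_i$ is a BNE of $(X,G)$ and induces the same SCF there.
\item Every BNE $\xi$ of $(X,G)$ satisfies one of the following.
\begin{enumerate}[label=(\Alph*)]
\item $G\circ\xi$ is constant, and its value is a decision in $g(M)$ that is best in $g(M)$ for every player at every $\theta$.
\item $G\circ\xi=g\circ\iota\circ\xi$, and
\begin{equation}\label{eq:strong}
G\circ\xi\succsim_{\theta_i}g\circ(m_i,\iota'_{-i}\circ\xi_{-i})
\end{equation}
for all $i$, $\theta_i$, and $m_i\in M_i$, and all maps $\iota_j'\colon X_j\to M_j$ equal to the identity on $C_j$.
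\end{enumerate}
\end{enumerate}
\end{lem}

Suppose that the implementation is not fragile, so that every sustainable BNE of $\Gamma$ induces a selection from $F$. Apply Lemma~\ref{lem:objection} with $(M,g)=(S,g)$ and $C_i=R_i$. We show that $(X,G)$ BNE implements $F$, which proves part (b).

Each selection from $F$ is induced by a pure sequential equilibrium of the baseline game. This is a sustainable BNE, so by property 1 the selection is induced by a BNE of $(X,G)$. Conversely, let $\xi$ be a BNE of $(X,G)$. It suffices to find a sustainable BNE of $\Gamma$ that induces $G\circ\xi$.

In case (A), let $d$ be the constant value and choose $s\in S$ with $g(s)=d$. Apply Lemma~\ref{lem:splice} with a single free type for each player $i$, who plays $s_i$. Condition \eqref{eq:deter} holds because $d$ is best for everyone. Choose $\tilde s_i$ in the support of that type's equilibrium strategy. Then $\tilde s_i\in R_i$ and $g(\tilde s)=d$. The profile in which every payoff type of each player $i$ plays $\tilde s_i$ is the required BNE.

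In case (B), let $Y_i=\xi_i(\Theta_i)$ and let $\nu$ be the distribution of $(\theta,\xi(\theta))$ under $\pi$. Thus each player knows only the message that he sends under $\xi$. Let $s_i$ be the restriction of $\iota_i$ to $Y_i$. Call $y_i$ anchored if $y_i\in R_i$ and free otherwise. Summing the inequalities \eqref{eq:strong} over $\theta_i\in\xi_i^{-1}(y_i)$ gives \eqref{eq:deter}. Let $\beta$ be the equilibrium from Lemma~\ref{lem:splice} for $\e=1/2$. For each free $y_i$, choose $\iota_i'(y_i)$ in the support of $\beta_i(y_i)$, and let $\iota_i'=\iota_i$ elsewhere on $X_i$. Put $\sigma=\iota'\circ\xi$.

Every strategy used by $\sigma$ is sustainable. Moreover, $\iota_i'(y_i)$ agrees with $s_i(y_i)$ at all information sets that are on path for $y_i$. Hence $g\circ\sigma=g\circ\iota\circ\xi=G\circ\xi$. Now \eqref{eq:strong}, for these maps $\iota'$, says that $\sigma$ is a BNE of $\Gamma$. \qed

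\subsection{Proof of Theorem~\ref{thm:equiv}}

The proof of Theorem~\ref{thm:fragile}(b) shows that (i) implies (iii). Conversely, view a finite static mechanism that BNE implements $F$ as a simultaneous-move extensive mechanism. Its pure sequential equilibria are its BNE, so it sequentially implements $F$. By Proposition~\ref{prop:limit}, the implementation is robust. Thus (iii) implies (i), and it trivially implies (ii).

Finally, let $(M,g)$ BNE implement $F$. For each of the finitely many selections from $F$, choose a BNE that induces it, and let $C_i$ be the set of messages that player $i$ uses in these equilibria. Apply Lemma~\ref{lem:objection}. By property 1, every selection is induced by a BNE of $(X,G)$. Let $\xi$ be any BNE of $(X,G)$. In case (A), a constant profile that yields the value of $G\circ\xi$ is a BNE of $(M,g)$. In case (B), $\iota\circ\xi$ is a BNE of $(M,g)$, by \eqref{eq:strong} with $\iota'=\iota$. Either way, $G\circ\xi$ is a selection from $F$. So (ii) implies (iii). \qed

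\subsection{Proof of Lemma~\ref{lem:universal}}\label{sec:universal}

\paragraph{Notation}
For a node $v$ of $\Gamma$ and a behavioral strategy $b_i$, let $r_i(v\mid b_i)$ be the product of the probabilities that $b_i$ gives to player $i$'s moves on the way to $v$. A pure strategy $s_i$ \emph{allows} his information set $h$ if $r_i(v\mid s_i)=1$ for $v\in h$. By perfect recall, the choice of $v\in h$ does not matter. The \emph{product distribution} of $b_i$ is the distribution on $S_i$ obtained by drawing the moves independently across information sets. Let $Z(h,s_i)$ be the set of terminal nodes after $h$ at which player $i$'s moves from $h$ onward agree with $s_i$.

Given an information structure $(T,\rho)$ and a sequence of totally mixed profiles $\beta^k$, define
\begin{align*}
w^k(t_i,\theta,v)&=\sum_{t_{-i}}\rho(\theta,t)\prod_{j\ne i}r_j(v\mid\beta^k_j(t_j)),\\
D^k(t_i,h)&=\sum_\theta\sum_{v\in h}w^k(t_i,\theta,v),\\
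V^k(t_i,h,s_i)&=\frac{1}{D^k(t_i,h)}\sum_\theta\sum_{z\in Z(h,s_i)}w^k(t_i,\theta,z)\,u_i(g(z),\theta).
\end{align*}
We call $w^k$ the \emph{weights}. The number $V^k(t_i,h,s_i)$ is type $t_i$'s expected payoff from following $s_i$ from $h$ onward, with beliefs derived from $\beta^k$ by Bayes' rule. Thus $\beta$ is a sequential equilibrium if and only if there is such a sequence $\beta^k\to\beta$ for which $V^k$ converges to some $V$ and every strategy in the support of $\beta_i(t_i)$ maximizes $V(t_i,h,\cdot)$, for all $i$, $t_i$, and $h$. We then say that the sequence \emph{justifies} $\beta$.

\paragraph{Purification}
Let $(\beta^k)$ justify $\beta$ under $(T,\rho)$. Since $\beta^k\to\beta$, for large $k$ we can write $\beta^k=(1-\delta_k)\beta+\delta_kb^k$ at every information set, where $b^k$ is totally mixed and $\delta_k\in(0,1)$ tends to $0$. Define a new information structure by drawing $(\theta,t)$ from $\rho$ and then, independently across players, drawing $s_i$ from the product distribution of $\beta_i(t_i)$. Player $i$'s new type is $(t_i,s_i)$. Let this type play $s_i$, and let its $k$th tremble be $(1-\delta_k)s_i+\delta_kb_i^k(t_i)$ at each information set.

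A path meets each information set at most once, and the coordinates of $s_i$ are independent. So the average over $s_i$ of $r_i(v\mid\cdot)$ under these trembles is $r_i(v\mid\beta_i^k(t_i))$. The weights of type $(t_i,s_i)$ are therefore a constant multiple of those of $t_i$, and the two types have the same values $V^k$. Hence the new profile is a pure sequential equilibrium. It uses every strategy in the support of any $\beta_i(t_i)$.

\paragraph{Union}
Sequential equilibria exist in finite games with perfect recall \citep{KrepsWilson1982}, so each $R_i$ is nonempty. For each $i$ and each $s_i\in R_i$, take a purified equilibrium that uses $s_i$. Give these finitely many information structures disjoint type sets, and mix them with equal probabilities. Each type's weights are only rescaled, so the combined profile is a pure sequential equilibrium. It uses every sustainable strategy and, by definition, no other. \qed

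\subsection{Proof of Lemma~\ref{lem:splice}}\label{sec:splice}

Let $(\tau^k)$ justify the equilibrium $\tau$ of Lemma~\ref{lem:universal}, and write $\hat w^k$, $\hat D^k$, $\hat V^k$, and $\hat V$ for the associated quantities. Let
\[
\gamma_k=\min_{j,\omega_j,v}r_j(v\mid\tau_j^k(\omega_j))>0,\qquad \eta_k=\gamma_k^{n-1}/k.
\]
Then
\begin{equation}\label{eq:denominator}
\hat D^k(\omega_i,h)\ge\rho(\omega_i)\,k\,\eta_k .
\end{equation}
We fix $\e$, and all $O(\cdot)$ terms refer to $k\to\infty$.

\paragraph{Constructing the information structure}
For each anchored $y_i$, choose $\phi_i(y_i)\in\Omega_i$ with $\tau_i(\phi_i(y_i))=s_i(y_i)$. Let $J_i(\omega_i)=\{\omega_i\}\cup\phi_i^{-1}(\omega_i)$ and $\lambda_i(\omega_i)=1/|J_i(\omega_i)|$. To define $\tilde\rho$, draw $(\theta,\omega)$ from $\rho$ and then, independently across players, draw $t_i$ uniformly from $J_i(\omega_i)$. The mixture $(1-\e)\nu+\e\tilde\rho$ has marginal $\pi$ on $\Theta$ and gives every type in $T_i$ positive probability.

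\paragraph{Trembles of the types in $\Omega_i$}
These types will tremble enough to make up for the anchored types, who barely tremble. Fix $\omega_i$, write $\lambda=\lambda_i(\omega_i)$, and let $x^k$ be the product distribution of $\tau_i^k(\omega_i)$. It has full support and converges to the point mass $x^\infty$ on $\tau_i(\omega_i)$. So for large $k$,
\[
\tilde x^k=\bigl(x^k-(1-\lambda)x^\infty\bigr)/\lambda
\]
is a full-support distribution on $S_i$. Let $\beta_i^k(\omega_i)$ choose, at each $h$, the conditional distribution of the move at $h$ under $\tilde x^k$, given that the strategy allows $h$. This behavioral strategy is totally mixed and realization equivalent to $\tilde x^k$ \citep{Kuhn1953}. Hence, for every node $v$,
\begin{equation}\label{eq:compensate}
\lambda\, r_i(v\mid\beta_i^k(\omega_i))+(1-\lambda)\,r_i(v\mid\tau_i(\omega_i))=r_i(v\mid\tau_i^k(\omega_i)).
\end{equation}
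Also $\beta_i^k(\omega_i)\to\tau_i(\omega_i)$. At an information set allowed by $\tau_i(\omega_i)$, this holds because $\tilde x^k\to x^\infty$. At any other $h$, the distributions $\tilde x^k$ and $x^k$ are proportional on the strategies that allow $h$, so $\beta_i^k(\omega_i)$ equals $\tau_i^k(\omega_i)$ there.

\paragraph{Strategies of the types in $Y_i$}
Treat each pair $(y_i,h)$ as an agent. The agent is \emph{committed} if $h$ is on path for $y_i$, or if $y_i$ is anchored and $s_i(y_i)$ allows $h$. All other agents are \emph{open}. At step $k$, each agent has an intended mixed move, which it carries out with probability $1-\eta_k$. Otherwise it moves uniformly at random. A committed agent intends the move of $s_i(y_i)$. The intentions of the open agents form a Nash equilibrium of the finite game in which each open agent receives its player's ex ante payoff and all other behavior is as specified.

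This defines totally mixed profiles $\beta^k$. Pass to a subsequence along which $\beta^k$ converges to some $\beta$ and the beliefs converge. The limit assessment is consistent, and $\beta$ has the on-path property stated in the lemma. Each open agent is reached with positive probability under $\beta^k$, so its intended move is optimal conditional on being reached. In the limit, no open agent gains by changing its move.

In a finite game with perfect recall, a consistent assessment is sequentially optimal if no player gains by changing his move at a single information set \citep{HendonEtAl1996}. So it remains to check optimality for the types in $\Omega_i$ and for the committed agents.

\paragraph{Computing the weights}
If $y_j$ is anchored, then whatever the open agents intend,
\begin{equation}\label{eq:anchored}
r_j(v\mid\beta_j^k(y_j))=r_j(v\mid s_j(y_j))+O(\eta_k).
\end{equation}
Indeed, all agents of $y_j$ on the way to $v$ are committed, up to and including the first one whose move toward $v$ departs from $s_j(y_j)$. By \eqref{eq:compensate} and \eqref{eq:anchored}, the average of $r_j(v\mid\beta_j^k(t_j))$ over $t_j\in J_j(\omega_j)$ is $r_j(v\mid\tau_j^k(\omega_j))+O(\eta_k)$. Therefore, for $t_i\in J_i(\omega_i)$,
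\begin{equation}\label{eq:weights}
w^k(t_i,\theta,v)=(1-\e)\,w_0^k(t_i,\theta,v)+\e\lambda_i(\omega_i)\,\hat w^k(\omega_i,\theta,v)+O(\eta_k),
\end{equation}
where $w_0^k$ denotes the weights computed with $\nu$ as the prior. We have $w_0^k=0$ for $t_i\in\Omega_i$. For a free type, $w^k=(1-\e)w_0^k$.

\paragraph{Sequential optimality}
There are three cases.

\emph{Case 1: the type is $\omega_i\in\Omega_i$.} By \eqref{eq:denominator}, the error in \eqref{eq:weights} is negligible relative to $\hat D^k(\omega_i,h)$. So $V(\omega_i,h,\cdot)=\hat V(\omega_i,h,\cdot)$ for every $h$, and $\tau_i(\omega_i)$ is optimal.

\emph{Case 2: the agent $(y_i,h)$ is committed, and $h$ is not on path for $y_i$.} Then $y_i$ is anchored and $s_i(y_i)$ allows $h$. Fix $v\in h$ and $y_{-i}$ with $\nu(y_i,y_{-i})>0$. The path of $s(y)$ misses $v$. The first move toward $v$ that leaves this path is not player $i$'s, because $s_i(y_i)$ allows $h$. So it is made by some $j\ne i$ at an information set that is on path for $y_j$, and it has probability at most $\eta_k$. Thus $w_0^k(y_i,\theta,\cdot)\le\eta_k$ at all nodes in or after $h$. As in Case 1, $V(y_i,h,\cdot)=\hat V(\phi_i(y_i),h,\cdot)$. This function is maximized by $\tau_i(\phi_i(y_i))=s_i(y_i)$, and $\beta_i(y_i)$ follows $s_i(y_i)$ from $h$ onward.

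\emph{Case 3: $h$ is on path for $y_i$.} Now $D^k(y_i,h)$ has a positive limit. By \eqref{eq:weights}, $V(y_i,h,s_i')$ is a nonnegative linear combination of
\[
N(s_i')=\sum_\theta\sum_{z\in Z(h,s_i')}\lim_kw_0^k(y_i,\theta,z)\,u_i(g(z),\theta)
\]
and, if $y_i$ is anchored, $\hat V(\phi_i(y_i),h,s_i')$. The coefficients do not depend on $s_i'$. The second function is maximized by $s_i(y_i)$, so we turn to $N$.

Given $s_i'$, let $s_i''$ agree with $s_i'$ at $h$ and at player $i$'s later information sets, and with $s_i(y_i)$ elsewhere. Since $s_i(y_i)$ allows $h$, the difference $N(s_i')-N(s_i(y_i))$ is the ex ante gain, under $\nu$ and against $\beta_{-i}$, when type $y_i$ switches from $s_i(y_i)$ to $s_i''$. Against $\beta_{-i}$, the strategy $s_i(y_i)$ generates the paths of $s$. Moreover, $\beta_{-i}$ is equivalent to a mixture of pure profiles in which each anchored type $y_j$ agrees with $s_j(y_j)$ at every information set that $s_j(y_j)$ allows. Replacing these strategies by $s_j(y_j)$ changes no outcome. So the gain is an average of expressions of the form \eqref{eq:deter}, and it is nonpositive.

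Thus $s_i(y_i)$ maximizes $V(y_i,h,\cdot)$. The strategy $\beta_i(y_i)$ attains the same value. If $y_i$ is anchored, it follows $s_i(y_i)$ from $h$ onward. If $y_i$ is free, only $N$ matters, and play against $\beta_{-i}$ stays on the paths of $s$. This proves that $\beta$ is a sequential equilibrium.

\paragraph{Purity}
Suppose that there are no free types. By \eqref{eq:anchored} and \eqref{eq:weights}, changing the intentions of the open agents changes every weight by $O(\eta_k)$. By \eqref{eq:denominator} and \eqref{eq:weights}, every $D^k(t_i,h)$ is at least a positive constant times $k\eta_k$ for large $k$. So the limit $V$ does not depend on these intentions. For each $y_i$, choose a pure strategy in the support of $\beta_i(y_i)$, and let the open agents of $y_i$ intend its moves at every step. The chosen strategy maximizes $V(y_i,h,\cdot)$ for all $h$. Hence the modified sequence justifies a pure equilibrium with the stated on-path property. \qed

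\subsection{Proof of Lemma~\ref{lem:objection}}\label{sec:objection}

Let $B=A$ if (NC) holds, and let $B=g(M)$ otherwise. There are finitely many functions from $C_{-i}$ to $A$. So we can choose a finite set $M_i^0\subseteq M_i$ that contains, for each $m_i\in M_i$, a message yielding the same decision as $m_i$ against every profile in $C_{-i}$. For a finite set $K$ of \emph{codes}, let
\[
X_i=C_i\sqcup(M_i^0\times K).
\]
Messages in $M_i^0\times K$ are \emph{objections}. Let $\iota_i$ be the identity on $C_i$ and the first projection on objections. If the profile $x$ contains at most one objection, let $G(x)=g(\iota(x))$.

\paragraph{Profiles with several objections}
A \emph{request} consists of a player $i$, a message $m_i\in M_i^0$, a set $I\subseteq X_{-i}\setminus C_{-i}$ with $|I|\le|\Theta|$, and a map $\psi\colon I\to B$. A code $k$ \emph{meets} the request if $G((m_i,k),x_{-i})=\psi(x_{-i})$ for all $x_{-i}\in I$.

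Draw the values of $G$ at the profiles with two or more objections independently and uniformly from $B$. For a given request, different codes involve disjoint sets of such profiles. So no code meets it with probability at most $(1-|B|^{-|\Theta|})^{|K|}$. The number of requests is bounded by a polynomial in $|K|$. Hence, for $K$ large, some realization of $G$ meets every request, and we fix it. It has the following property.
\begin{itemize}
\item[($*$)] Let $m_i\in M_i$, let $I\subseteq X_{-i}$ have at most $|\Theta|$ elements, and let $\psi\colon I\to B$ agree with $g(m_i,\cdot)$ on $I\cap C_{-i}$. Then some message in $X_i$ yields $\psi(x_{-i})$ against every $x_{-i}\in I$.
\end{itemize}

\paragraph{Property 1}
When the other players use only messages in $C_{-i}$, each message $x_i$ has the same effect as $\iota_i(x_i)$ has in $(M,g)$. So there are no new profitable deviations.

\paragraph{Property 2}
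Let $\xi$ be a BNE of $(X,G)$. Applying ($*$) with $I=\xi_{-i}(\Theta_{-i})$ and $\psi=g(m_i,\iota'_{-i}(\cdot))$ gives \eqref{eq:strong}. If at most one player has a payoff type who objects, then $G\circ\xi=g\circ\iota\circ\xi$, and (B) holds. So suppose that distinct players $i$ and $j$ object at $\bar\theta_i$ and $\bar\theta_j$.

Fix any player $\ell$, any $\theta_\ell$, and any $x_{-\ell}\in\xi_{-\ell}(\Theta_{-\ell})$ that contains an objection. By ($*$) with $m_\ell=\iota_\ell(\xi_\ell(\theta_\ell))$, type $\theta_\ell$ can change the decision against $x_{-\ell}$ to any element of $B$, while leaving it unchanged against the other profiles in $\xi_{-\ell}(\Theta_{-\ell})$. Therefore,
\begin{equation}\label{eq:top}
G(\xi_\ell(\theta_\ell),x_{-\ell})\in\argmax_{b\in B}\sum_{\theta_{-\ell}:\ \xi_{-\ell}(\theta_{-\ell})=x_{-\ell}}\pi(\theta)u_\ell(b,\theta).
\end{equation}

Suppose that (NC) holds. Take $x\in\xi(\Theta)$ in which both $i$ and $j$ object. Every player faces an objection at $x$. By \eqref{eq:top}, the decision $G(x)$ and the set $\prod_\ell\xi_\ell^{-1}(x_\ell)$ form a consensus, a contradiction.

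Otherwise, (SP) holds and $B=g(M)$. Each payoff type has a unique favorite in $B$. By \eqref{eq:top}, at every profile with $\theta_i=\bar\theta_i$, the decision is the favorite of every player other than $i$. There are at least two such players, and their payoff types can be varied separately. So all payoff types of all players other than $i$ have the same favorite $d$. Likewise, all payoff types of all players other than $j$ have the same favorite. It is also $d$, since some player is neither $i$ nor $j$. Thus $d$ is everyone's favorite at every $\theta$. The message $\xi_i(\bar\theta_i)$ yields $d$ against every $\xi_{-i}(\theta_{-i})$, and every payoff type of player $i$ can send it. Since $\pi$ has full support, $G\circ\xi$ is constantly $d$, and (A) holds. \qed

\subsection{Proof of Proposition~\ref{prop:counter}}

Let $\Theta_1=\{\tW,\tS,\tD\}$ and $\Theta_2=\{\tP,\tQ,\tU\}$, with the uniform prior, and let $A=\{p,q,a,b,c,e\}$. Player 1's utility from $p$ and from $q$ is always $0$. The other utilities are below, where a dot stands for any payoff type.
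\[
\begin{array}{c|rrrr}
u_1 & a & b & c & e\\ \hline
(\tW,\tP) & 3 & -1 & -3 & -1\\
(\tW,\tQ) & 3 & -1 & -1 & -1\\
(\tW,\tU) & -1 & -1 & -1 & -1\\
(\tS,\cdot) & -2 & -1 & 0 & -2\\
(\tD,\tP) & -1 & -1 & -1 & -1\\
(\tD,\tQ) & -1 & -3 & -3 & -1\\
(\tD,\tU) & -1 & 3 & -1 & -1
\end{array}
\qquad
\begin{array}{c|rrrrrr}
u_2 & p & q & a & b & c & e\\ \hline
(\tW,\tP) & 0 & 0 & -2 & -1 & -1 & -1\\
(\tW,\tQ) & 0 & 0 & -2 & -1 & -1 & -1\\
(\tS,\tQ) & 0 & 1 & 0 & 2 & 1 & 0\\
(\tD,\tU) & 0 & -1 & 0 & 0 & 0 & 0\\
\text{otherwise} & 0 & 0 & 0 & 0 & 0 & 0
\end{array}
\]
Let $f(\theta)=q$ if $\theta_2=\tQ$, and let $f(\theta)=p$ otherwise. For a payoff type, a \emph{total} is the sum of utilities over the opponent's three payoff types.

The mechanism has two stages.
\begin{enumerate}
\item Simultaneously, player 2 proposes $p$ or $q$, and player 1 passes or contests. If he passes, the proposal is adopted. If he contests and the proposal is $p$, the decision is $c$. If he contests and the proposal is $q$, play continues.
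\item Simultaneously, player 2 picks a number in $\{1,\dots,5\}$, and player 1 either settles or guesses a number. Settling yields $b$, a correct guess yields $a$, and a wrong guess yields $e$.
\end{enumerate}

\paragraph{A sequential equilibrium induces $f$}
Let every payoff type of player 1 pass, and let player 2 propose as $f$ prescribes. In stage 2, let player 2 pick the number $1$, let $\tS$ settle, and let $\tW$ and $\tD$ guess $1$. There, player 1 believes that he faces $\tQ$, and player 2 believes that she faces $\tS$. These beliefs are consistent, and they make the stage-2 moves optimal. Contesting gives the totals $-1$, $-1$, and $-3$ to $\tW$, $\tS$, and $\tD$, so passing is optimal. Against passing, each proposal prescribed by $f$ is optimal.

\paragraph{No sustainable strategy contests and guesses}
Fix a sequential equilibrium under any information structure, and draw the players' pure strategies from the product distributions. Let $E$ be the event that player 1's strategy contests and would guess. Let $E_0\subseteq E$ be the event that, in addition, player 2 proposes $q$ and $\theta\in\{(\tW,\tP),(\tW,\tQ)\}$.

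Player 2's number affects her utility only on $E_0$, where a correct guess costs her $1$. She could pick her number uniformly, so the probability of $E_0$ together with a correct guess is at most $\Pr(E_0)/5$. Hence
\[
\mathbf E[u_1\mathbf 1_{E_0}]\le\bigl(\tfrac35-\tfrac45\bigr)\Pr(E_0).
\]
On $E\setminus E_0$, player 1's utility is nonpositive, and it is negative unless $\theta_1=\tS$. He could get $0$ on $E$ by passing instead, so $\mathbf E[u_1\mathbf 1_E]\ge0$. It follows that $\Pr(E\cap\{\theta_1\ne\tS\})=0$. Thus any type whose support contains a strategy that contests and guesses is certain that $\theta_1=\tS$, and remains so in stage 2. There, settling gives $-1$ and guessing gives $-2$. This contradicts sequential optimality.

\paragraph{Every sustainable BNE induces $f$}
In such a BNE, a payoff type who contests must settle, and so obtains $b$ or $c$. This gives $\tW$ a negative total, and it gives $\tD$ a total of at most $-1-3+3<0$. So both pass, and hence $\tU$ proposes $p$. If $\tS$ contests, he must get $0$, so all types of player 2 propose $p$. But then $\tQ$ gains by proposing $q$, which changes $c$ to $b$ against $\tS$ at no cost against $\tW$ or $\tD$. So $\tS$ passes too, and hence $\tQ$ proposes $q$. If $\tP$ proposed $q$, then $\tW$ could contest and guess her number, for a total of at least $3-1-1>0$. So $\tP$ proposes $p$.

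Pure sequential equilibria of the baseline game are sustainable BNE. Thus the mechanism sequentially implements $f$, and by Proposition~\ref{prop:limit} the implementation is robust.

\paragraph{No static mechanism BNE implements $f$}
Suppose that $(M,g)$ does. Fix a BNE that induces $f$. Let $m_\tP,m_\tQ,m_\tU$ be player 2's messages in it, and let $m_1^*$ be the message of $\tW$, which yields $(p,q,p)$ against them. No message gives any payoff type of player 1 a positive total in this equilibrium. So every $m_1\in M_1$ satisfies the following.
\begin{enumerate}[label=(\arabic*)]
\item $g(m_1,m_\tP)\ne a$. Otherwise, $\tW$ could get at least $3-1-1$.
\item If $g(m_1,m_\tQ)=a$, then $g(m_1,m_\tP)=c$. Otherwise, $\tW$ could get at least $-1+3-1$.
\item If $g(m_1,m_\tU)=b$, then $g(m_1,m_\tQ)\in\{b,c\}$. Otherwise, $\tD$ could get at least $-1-1+3$.
\end{enumerate}
We also record a fact about player 2's utilities.
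\begin{enumerate}[label=(\arabic*),start=4]
\item If $\tW$ and $\tS$ send the same message, then $\tQ$ can do no better than to obtain $q$ against that message. Her totals from $p,q,a,b,c,e$ are $0,1,-2,1,0,-1$.
\end{enumerate}
We now examine three profiles, none of which induces $f$.

\emph{First profile.} All types of player 1 send $m_1^*$, types $\tP$ and $\tQ$ send $m_\tQ$, and $\tU$ sends $m_\tU$. The decision at $\theta_2=\tP$ is $q$, so this is not a BNE. Types $\tP$, $\tU$, and $\tS$ get their highest possible totals, and $\tQ$ is best responding by (4). Type $\tD$ could gain only from a message yielding $b$ against $m_\tU$, but by (3) such a message gives him at most $-1-3+3<0$. So $\tW$ has a profitable deviation $\hat m_1$. It must yield $a$ against $m_\tQ$. By (2), it yields $c$ against $m_\tP$.

\emph{Second profile.} Type $\tS$ sends $\hat m_1$, types $\tW$ and $\tD$ send $m_1^*$, and all types of player 2 send $m_\tP$. The decision at $(\tW,\tQ)$ is $p$, so this is not a BNE. Types $\tS$, $\tP$, and $\tU$ get their highest possible totals. Type $\tW$ is best responding by (1), and $\tD$ is best responding because no constant decision gives him a positive total. So $\tQ$, whose total is $1$, has a profitable deviation $m'$. Her total can exceed $1$ only if
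\[
g(\hat m_1,m')=b\quad\text{and}\quad g(m_1^*,m')\in\{p,q\}.
\]

\emph{Third profile.} Types $\tP,\tQ,\tU$ send $m_\tP,m_\tQ,m'$. Types $\tW$ and $\tS$ send $m_1^*$, and $\tD$ sends a best response, which exists because $A$ is finite. The message $\hat m_1$ yields $(c,a,b)$ and gives $\tD$ the total $1$. So his best response has a positive total, and it must yield $b$ at $(\tD,\tU)$. Hence this profile does not induce $f$.

But it is a BNE. Types $\tS$, $\tP$, and $\tU$ get their highest possible totals, and $\tQ$ is best responding by (4). Type $\tW$ gets $0$. By (1) and (2), any message gives him a sum of at most $0$ against $\tP$ and $\tQ$, and no decision gives him positive utility against $\tU$. This contradicts BNE implementation. \qed

\end{document}
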